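# Diagonal Gaussian Forecasts Are Optimal for Small-Ensemble Nonlinear Data Assimilation with Random Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

With a few forecast members in many dimensions, a filter can fit a diagonal Gaussian to the forecast and combine it with the exact likelihood. The fit discards all spatial dependence. We prove that, for randomly coupled dynamics, no algorithm with a small budget of model runs can use that dependence. The dynamics is a Gaussian random field whose law is shared by groups of at least $r$ coordinates, and it may be the same map in every cycle. Each coordinate is observed through an arbitrary likelihood. Over any fixed number of cycles, we determine the smallest RMSE, CRPS and energy score attainable with $o(r)$ forward runs as $r\to\infty$. The lower bound allows adaptive runs, access to future observations and unlimited computation. The diagonal Gaussian filter comes within any tolerance of this bound with an ensemble size independent of the dimension, and its spread matches its error. When each coordinate also has known nonlinear dynamics, an iterated version of the filter is optimal for each number of passes. The budget is sharp: a number of runs proportional to $r$, or a bounded number of adjoint runs, can reduce the error by an arbitrarily large factor.

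## 1 Introduction

The main cost of data assimilation is often the forecast model. An ensemble filter runs it once per member and cycle, and the affordable number of members is far below the state dimension. Importance weights collapse in this regime (Snyder et al., 2008), and sample covariances have low rank. Every practical filter therefore simplifies the forecast distribution.

Ensemble score filters track high-dimensional systems through nonlinear observations with very small ensembles (Bao et al., 2024). The Adaptive Ensemble Conditional Score Filter (AECSF) of Zhang et al. (2026) uses 20 members for 10,000 variables. Its training-free version fits one mean and one variance per coordinate, and then aims to sample the product of this Gaussian and the exact likelihood. Zhang et al. bound the distance between their sampler and a numerical reference. The diagonal fit is part of that reference, so its effect is not controlled.

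This effect can be large when measured against the Bayes filter. But the Bayes filter uses the whole forecast map, whereas an ensemble method sees only a few of its values. The comparison that matters in practice is with the best algorithm that has a similar budget. Such an algorithm could localize covariances, learn a prior from its runs, or let the observations guide where the model is evaluated. We ask how much these options can gain over the diagonal fit.

We answer this question for Gaussian random coupling, a standard model of high-dimensional chaos (Sompolinsky et al., 1988). Asymptotically, they gain nothing. We make three contributions.

- We compute the optimal error over all algorithms that make $o(r)$ forward runs, where $r$ counts statistically equivalent coordinates. The dynamics and the likelihood may both be nonlinear. The diagonal Gaussian filter attains the optimum with a dimension-free ensemble, and its spread matches its error (Theorem 1).
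- We extend the result to networks whose units have known nonlinear dynamics. A monotone recursion on temporal covariances gives the optimal error for each number of passes, and an ensemble smoother attains it (Theorem 2).
- We show that neither the budget $o(r)$ nor the restriction to forward runs can be relaxed (Proposition 3).

## 2 Related Work

Most ensemble-size results concern a specified filter. They include the collapse of particle weights (Snyder et al., 2008), local particle filters (Rebeschini and van Handel, 2015), and localized Kalman updates (Al-Ghattas and Sanz-Alonso, 2024). Takeda and Miyoshi (2026) relate the ensemble size needed by the ensemble Kalman filter to the Lyapunov spectrum. Jorgensen et al. (2026) compare transport filters with their mean-field limits. We optimize over all algorithms with a given budget. We know of no earlier exact solution of this problem for nonlinear dynamics and general likelihoods.

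Boullé et al. (2024), Halikias et al. (2026) and Chen et al. (2026) study the limits of forward-only access to a linear operator. The closest results in form are those of Celentano et al. (2020) and Montanari and Wu (2022). They show that approximate message passing is optimal among first-order methods with a fixed number of iterations. Fu et al. (2026) prove its optimality among polynomials of sublinear degree. Those works concern static problems in which the transpose is available. Here the random map is nonlinear and generates the hidden trajectory. It is accessed in one direction only, through arbitrary queries whose number grows with the dimension.

Our proof builds on two known ideas. Ben Arous and Guionnet (1995) and Moynot and Samuelides (2002) average over Gaussian couplings to obtain a mean-field density for the trajectory. The covariance $C$ in Section 4.2 comes from that theory. Covering a low-complexity density by a few product measures is central to nonlinear large deviations (Chatterjee and Dembo, 2016; Austin, 2019). We apply these ideas to the joint law of the trajectory and everything an adaptive algorithm sees. The smoother of Section 4.2 resembles soft interference cancellation in communications (Boutros and Caire, 2002).

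## 3 The Filtering Problem and the Run Budget

We call the coordinates $i=1,\dots,d$ *sites*. Starting from a known $x_0\in\mathbb R^d$, the states and observations for $n=1,\dots,N$ are

$$
x_{n,i}=f_{n,i}(x_{n-1,i})+u_{n,i},\qquad
u_n=\Psi_n(x_{n-1})+\sigma_n\xi_n,\qquad
y_{n,i}\sim g_{n,i}(\cdot\mid x_{n,i}).
\tag{1}
$$

The $\xi_n$ are independent standard Gaussian vectors, independent of $\Psi$. The observations are drawn independently given the states. We call $u$ the *input*.

**Assumptions.** Fix $N$ and positive constants $B,L,\sigma$.

1. Each $f_{n,i}$ is $L$-Lipschitz, and $\sigma\le\sigma_n\le B$.
2. The families $(\Psi_{n,i})_{n\le N}$ are independent over $i$. Each is a centered Gaussian process with continuous paths, and
$$\mathbb E\,\Psi_{n,i}(x)^2\le B^2,\qquad \mathbb E|\Psi_n(x)-\Psi_n(x')|^2\le L^2|x-x'|^2 .$$
3. The sites are partitioned into *groups* of size at least $r$. Within a group, these families have the same law.
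4. Each $g_{n,i}(y\mid x)$ is a measurable density in $y$ with respect to some $\sigma$-finite measure, and is bounded in $x$ for each $y$. An unobserved site has a likelihood that does not depend on $x$.

We may write $\Psi_{n,i}(x)=W_i(\phi_{n,i}(x))$. Here the $W_i$ are independent isonormal Gaussian processes on a separable Hilbert space, and the deterministic *features* $\phi_{n,i}$ are constant on groups.

The model is autonomous when $\phi_{n,i}$ and $f_{n,i}$ do not depend on $n$. One example is $\Psi(x)=AF(x)$, where $A$ has independent $\mathcal N(0,1/d)$ entries and $F$ is any $L$-Lipschitz map with $|F|\le B\sqrt d$. In that case $r=d$. A lattice of patches of size $r$, each driven by its neighbours, is another example, with $d/r$ arbitrary.

**Algorithms.** An algorithm knows $x_0,f,g,\sigma_n$ and the law of $\Psi$. It receives all observations $y_{1:N}$ at the start. In a *run*, it chooses a cycle $n$ and a point $x$ and receives $\Psi_n(x)$ exactly. It makes at most $Q$ runs. Its choices and its output may be any randomized measurable functions of what it has seen.

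**Scores.** Write $\rho(x,x')=|x-x'|/\sqrt d$. Fix a cycle $n$ and a map $\psi$ from $\mathbb R^d$ to a separable Hilbert space such that

$$\Delta(x,x'):=\|\psi(x)-\psi(x')\|^2\le\rho(x,x')+\rho(x,x')^2 .$$

An algorithm outputs $\widehat\psi$, and its *loss* is $\|\widehat\psi-\psi(x_n)\|^2$. An ensemble $x^1,\dots,x^J$ outputs the average of the $\psi(x^j)$, so that

$$
\mathrm{loss}=\frac1J\sum_j\Delta(x^j,x_n)-\mathrm{spread},\qquad
\mathrm{spread}=\frac1{2J^2}\sum_{j,l}\Delta(x^j,x^l).
\tag{2}
$$

For $\Delta=\rho^2$, these are the squared RMSE and the ensemble variance. The choices $\Delta=\|x-x'\|_1/d$ and $\Delta=\rho$ give the componentwise CRPS and the energy score (Gneiting and Raftery, 2007).

All limits are taken along arbitrary sequences of problems with $r\to\infty$ and $N,B,L,\sigma$ fixed. The dimension, features, likelihoods, scores and algorithms may vary along the sequence. Probabilities include the draw of $\Psi$.

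## 4 The Optimal Small-Ensemble Filter

### 4.1 The diagonal Gaussian filter

We first take $f=0$, so that $x_n=\Psi_n(x_{n-1})+\sigma_n\xi_n$.

**Algorithm 1 (diagonal Gaussian filter).** Start $J$ members at $x_0$. In cycle $n$:

1. Forecast $x_n^{f,j}=\Psi_n(x_{n-1}^{a,j})+\sigma_n\xi_n^j$ with fresh noise.
2. At each site, compute the sample mean $m_i$ and variance $S_i$. Clip $S_i$ to $[\sigma^2,2NB^2]$.
3. Draw the values $x_{n,i}^{a,j}$ independently from the density proportional to $g_{n,i}(y_{n,i}\mid\cdot)\,\mathcal N(m_i,S_i)$.

Up to the choice of variance regularization, step 3 samples the posterior that training-free AECSF targets. The filter does not use the features $\phi$.

Its error is described by a total variance $q_{n,i}$ and a forecast variance $v_{n,i}$. Set $v_{1,i}=\sigma_1^2$ and $q_{1,i}=\sigma_1^2+\|\phi_{1,i}(x_0)\|^2$. Given $(q_n,v_n)$, draw independently at each site

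$$\mu_i\sim\mathcal N(0,q_{n,i}-v_{n,i}),\qquad X_i\sim\mathcal N(\mu_i,v_{n,i}),\qquad Y_i\sim g_{n,i}(\cdot\mid X_i).$$

Let $X'$ be a fresh draw from the law of $X$ given $(\mu,Y)$. Define

$$
\begin{aligned}
q_{n+1,i}&=\sigma_{n+1}^2+\mathbb E\|\phi_{n+1,i}(X)\|^2,\\
v_{n+1,i}&=\sigma_{n+1}^2+\tfrac12\mathbb E\|\phi_{n+1,i}(X)-\phi_{n+1,i}(X')\|^2,\\
R_n&=\tfrac12\mathbb E\,\Delta(X,X').
\end{aligned}
\tag{3}
$$

**Theorem 1 (optimality of the diagonal Gaussian filter).** *Let $f=0$.*

*(a) Every algorithm with $Q=o(r)$ runs has loss at least $R_n-o_P(1)$.*

*(b) For every $\varepsilon>0$ there is $J_0=J_0(\varepsilon,N,B,L,\sigma)$ with the following property. For each fixed $J\ge J_0$, with probability tending to one, the loss and the spread of Algorithm 1 both lie within $\varepsilon$ of $R_n$.*

One filter is thus optimal for all the scores at once. Raising the budget from a large constant to any $o(r)$ gains at most $\varepsilon$, even with access to future observations. If $R_n$ stays bounded away from zero, the spread–skill ratio tends to one as $r\to\infty$ and then $J\to\infty$, with no inflation factor.

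### 4.2 Sites with their own dynamics

When $f\ne0$, a later observation at a site carries information about its earlier states. The optimal method must then keep temporal covariances.

The input $u_i\in\mathbb R^N$ determines the state path at site $i$. We therefore regard $\psi(x_n)$ and $a_{n,i}(u):=\phi_{n,i}(x_{n-1})$ as functions of $u$. Let $g_i(y_i\mid u_i)$ be the likelihood of all observations at site $i$. Define the $N\times N$ matrices

$$D=\operatorname{diag}(\sigma_n^2),\qquad G_i(u,u')=\big(\langle a_{n,i}(u),a_{k,i}(u')\rangle\big)_{n,k}.$$

A *profile* is a family of symmetric matrices, one per site, that is constant on groups. Inequalities between profiles hold at each site. The climatological profile $C$ solves

$$C_i=D+\mathbb E\,G_i(U,U),\qquad U_i\sim\mathcal N(0,C_i)\text{ independently}.\tag{4}$$

Since $a_{n,i}$ depends only on inputs before time $n$, this equation determines the leading blocks of $C$ one after another.

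For profiles $0\prec\Sigma\preceq\Gamma$, the *decoupled model* $(\Gamma,\Sigma)$ has independent sites with

$$\mu_i\sim\mathcal N(0,\Gamma_i-\Sigma_i),\qquad U_i\sim\mathcal N(\mu_i,\Sigma_i),\qquad Y_i\sim g_i(\cdot\mid U_i).$$

Let $U'$ be a fresh draw from the law of $U$ given $(\mu,Y)$. The Bayes risk in this model is

$$\mathcal R_\psi(\Gamma,\Sigma)=\mathbb E\|\psi(U)-\mathbb E[\psi(U)\mid\mu,Y]\|^2=\tfrac12\mathbb E\|\psi(U)-\psi(U')\|^2 .$$

Taking $\Gamma=C$, define

$$(\mathcal T\Sigma)_i=D+\mathbb E\,G_i(U,U)-\mathbb E\,G_i(U,U').\tag{5}$$

This is $D$ plus the mean posterior covariance of the features, so $D\preceq\mathcal T\Sigma\preceq C$. The map $\mathcal T$ is monotone (Appendix A). Hence $\mathcal T^tD$ increases with $t$ and $\mathcal T^tC$ decreases.

**Algorithm 2 (sitewise ensemble smoother).** At each site, draw $J$ inputs from the density proportional to $g_i(y_i\mid\cdot)\,\mathcal N(0,C_i)$. One pass consists of three steps:

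1. Convert the inputs to state paths $x^j$. Compute $V_n^j=\Psi_n(x_{n-1}^j)+\sigma_n\xi_n^j$ for all $n$ and $j$, with fresh noise.
2. At each site, compute the sample mean $m_i$ and covariance $S_i$ of $V_i^1,\dots,V_i^J\in\mathbb R^N$. Clip the eigenvalues of $S_i$ to $[\sigma^2,2NB^2]$.
3. Draw $J$ new inputs independently from the density proportional to $g_i(y_i\mid\cdot)\,\mathcal N(m_i,S_i)$.

A *batch* is a set of runs that are all chosen before any of their results is seen. Each pass uses one batch of $NJ$ runs.

**Theorem 2 (optimal error with local dynamics).** *Fix $t\ge0$, and consider algorithms with $Q=o(r)$ runs.*

*(a) Every algorithm has loss at least $\mathcal R_\psi(C,\mathcal T^tD)-o_P(1)$.*

*(b) Every algorithm that uses at most $t$ batches has loss at least $\mathcal R_\psi(C,\mathcal T^tC)-o_P(1)$.*

*(c) Suppose $d/r$ is bounded. Let $\frac12\sigma^2I\preceq\Sigma\preceq C$ satisfy $\mathcal T\Sigma\succeq\Sigma+\delta I$ for a fixed $\delta>0$. Then every algorithm has loss at least $\mathcal R_\psi(C,\Sigma)-o_P(1)$.*

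*(d) For each fixed $J\ge J_0(\varepsilon,t,N,B,L,\sigma)$, with probability tending to one, the loss and the spread of Algorithm 2 after $t$ passes both lie within $\varepsilon$ of $\mathcal R_\psi(C,\mathcal T^tC)$.*

Parts (b) and (d) match for every $t$. With unrestricted adaptivity, parts (a) and (d) match whenever the two iterations approach each other uniformly along the sequence of problems.

If $\mathcal T$ has several fixed points, part (c) selects the largest, provided it is stable. For example, suppose there is one group and that $C$ and $\mathcal T$ converge as $d\to\infty$. Suppose also that at the largest fixed point $\Sigma^*$, the limiting map has a derivative $\mathcal T'$ with spectral radius below one. Then $\Sigma=\Sigma^*-s\sum_{k\ge0}(\mathcal T')^kI$ satisfies $\mathcal T\Sigma=\Sigma+sI+o(s)$. Part (c) therefore applies arbitrarily close to $\Sigma^*$.

### 4.3 Why the sites decouple

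At each site, $Q$ runs reveal $W_i$ along $Q$ directions. Given the true path, all that matters about these directions is their inner products with the $N$ true features. These inner products are common to a group. Together with the Gram matrix of the true features, they amount to $O((Q+1)d/r)=o(d)$ numbers.

Once these numbers are frozen, the joint density of the inputs, observations and replies is that of a decoupled model. The true law is therefore dominated, outside a negligible event and up to a factor $e^{o(d)}$, by $e^{o(d)}$ decoupled laws (Proposition B.1). Under each of them, beating the Bayes risk by a fixed margin has probability $e^{-cd}$. This applies both to the final estimate and to the algorithm's attempts to choose directions close to the true features. The second application gives the recursion (5).

## 5 Examples

### 5.1 Arctangent observations

Let $f=0$, and let the coordinates of a single map $\Psi$ have covariance $\kappa(|x-x'|^2/d)$, for instance with $\kappa(s)=e^{-\beta s}$. Observe $\arctan(x_{n,i})$ in Gaussian noise at every site, as in Zhang et al. (2026). As $d\to\infty$, recursion (3) becomes

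$$q_n=\sigma_n^2+\kappa(0),\qquad e_n=\mathbb E\operatorname{Var}(X_1\mid\mu_1,Y_1),\qquad v_{n+1}=\sigma_{n+1}^2+\kappa(0)-\kappa(2e_n).$$

The optimal RMSE with $o(d)$ runs is $\sqrt{e_n}$. Theorem 2 similarly covers the discretized chaotic network $x_n=(1-h)x_{n-1}+h\gamma A\tanh(x_{n-1})+\sigma_n\xi_n$, for any step $h$ and gain $\gamma$.

### 5.2 Larger budgets and adjoint runs

**Proposition 3 (sharpness).** *For every $\alpha\in(0,1/4]$ and $\tau\in(0,1)$ there is an autonomous model with $f=0$, $r=d$ and $N=2$ whose squared-error optimum satisfies $R_2\ge\alpha^2-o(1)$. With probability tending to one, loss $K\tau^2$ is attained with $\lceil\alpha d\rceil+2$ forward runs. It is also attained with $O(\log(2/\tau))$ forward and adjoint runs. Here $K$ is an absolute constant.*

*Proof.* Let $\Psi(x)=A\Pi(x)$, where $A$ has independent $\mathcal N(0,1/d)$ entries and $\Pi$ projects onto the ball of radius $2\sqrt d$. By rescaling, one run gives any product $Ax$. An adjoint run gives a product $A^\top x$.

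Take $x_0=0$, $\sigma_1=1$ and $\sigma_2=\tau$. Leave a set $H$ of $\lceil\alpha d\rceil$ sites unobserved. Observe its complement $O$ directly, with Gaussian noise of variance $\tau^2$. In the first cycle $X_i$ and $X_i'$ are independent standard Gaussians for $i\in H$. So (3) gives $v_2\ge\alpha-o(1)$, and $R_2\ge\alpha v_2$.

One run gives $b=A_{\cdot O}\,y_1$. With probability tending to one,

$$|y_2-b_O-A_{OH}x_{1,H}|\le K\tau\sqrt d,\qquad\|A\|\le3,$$

and the singular values of $A_{OH}$ lie in $[1/3,3/2]$ (Davidson and Szarek, 2001). Least squares then recovers $x_{1,H}$ to within $K\tau\sqrt d$, and one more run estimates $x_2$ to the same order.

We can solve the least-squares problem by evaluating the $|H|$ columns of $A_{\cdot H}$. Alternatively, gradient descent reaches this accuracy in $O(\log(2/\tau))$ steps, because the condition number is bounded. ∎

The Bayes filter can therefore be arbitrarily more accurate than Algorithm 1. The dependence that the diagonal fit discards is useful, but a small forward ensemble cannot reach it.

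## 6 Discussion and conclusion

For randomly coupled systems, the best use of a small ensemble is to estimate a Gaussian law for the input to each site and to apply the likelihood exactly. In this class, the diagonal forecast used by Zhang et al. (2026) is asymptotically optimal for its budget when $f=0$. Methods that model spatial dependence can improve on it only with a number of runs comparable to the group size, or with other information such as an adjoint.

The results have clear limits. The number of cycles is arbitrary but fixed, and we give no useful numerical bound on $J_0$. We require model noise and sitewise observations. Our algorithms sample the fitted posterior exactly, so the theorems make no claim about the reverse-diffusion sampler of AECSF. Lorenz–96 and Kuramoto–Sivashinsky have short-range structured coupling and lie outside our assumptions. On Lorenz–96, a localized Kalman filter does outperform the diagonal methods in the experiments of Zhang et al. Bounds that are uniform in time, and extensions to non-Gaussian coupling, remain open.

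## References

- O. Al-Ghattas and D. Sanz-Alonso. Non-asymptotic analysis of ensemble Kalman updates: effective dimension and localization. *Information and Inference*, 13, 2024.
- T. Austin. The structure of low-complexity Gibbs measures on product spaces. *Annals of Probability*, 47, 2019.
- F. Bao, Z. Zhang, and G. Zhang. An ensemble score filter for tracking high-dimensional nonlinear dynamical systems. *Computer Methods in Applied Mechanics and Engineering*, 432, 2024.
- G. Ben Arous and A. Guionnet. Large deviations for Langevin spin glass dynamics. *Probability Theory and Related Fields*, 102, 1995.
- N. Boullé, D. Halikias, S. E. Otto, and A. Townsend. Operator learning without the adjoint. *Journal of Machine Learning Research*, 25, 2024.
- J. Boutros and G. Caire. Iterative multiuser joint decoding: unified framework and asymptotic analysis. *IEEE Transactions on Information Theory*, 48, 2002.
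- M. Celentano, A. Montanari, and Y. Wu. The estimation error of general first order methods. *Conference on Learning Theory*, 2020.
- S. Chatterjee and A. Dembo. Nonlinear large deviations. *Advances in Mathematics*, 299, 2016.
- C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel. A new angle on matrix-vector complexity. arXiv:2611.31955, 2026.
- K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
- D. Fu, C. Jones, Y. Sohn, and A. S. Wein. Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830, 2026.
- T. Gneiting and A. E. Raftery. Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association*, 102, 2007.
- D. Halikias, M. E. Hochstenbach, and A. Townsend. Transpose-free linear algebra. arXiv:2606.01335, 2026.
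- F. J. N. Jorgensen, R. Baptista, F. Hoffmann, and Y. Marzouk. Quantitative Wasserstein propagation of chaos for transport ensemble filters. arXiv:2606.25346, 2026.
- C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
- A. Montanari and Y. Wu. Statistically optimal first order algorithms: a proof via orthogonalization. arXiv:2201.05101, 2022.
- O. Moynot and M. Samuelides. Large deviations and mean-field theory for asymmetric random recurrent neural networks. *Probability Theory and Related Fields*, 123, 2002.
- P. Rebeschini and R. van Handel. Can local particle filters beat the curse of dimensionality? *Annals of Applied Probability*, 25, 2015.
- C. Snyder, T. Bengtsson, P. Bickel, and J. Anderson. Obstacles to high-dimensional particle filtering. *Monthly Weather Review*, 136, 2008.
- H. Sompolinsky, A. Crisanti, and H. J. Sommers. Chaos in random neural networks. *Physical Review Letters*, 61, 1988.
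- K. Takeda and T. Miyoshi. Noise-scaled accuracy of the ensemble Kalman filter with an instability-based minimum ensemble size. *Nonlinear Processes in Geophysics*, 33, 2026.
- Y. Zhang, S. Ni, X. Zhang, X. Guan, and L. Ju. AECSF: Adaptive ensemble conditional score filtering for high-dimensional nonlinear data assimilation. arXiv:2609.32411, 2026.

## A Notation and the decoupled model

The letter $K$ denotes a constant. The letter $\omega$ denotes a continuous increasing concave function with $\omega(0)=0$. Both depend only on $N,B,L,\sigma$ and may change from line to line. We write $\operatorname{av}$ for the average over sites.

An event has *overwhelming probability* if it fails with probability at most $e^{-cd}$ for large $r$. Here $c>0$ depends only on the fixed constants and the tolerance. Any $e^{o(d)}$ such events hold together with overwhelming probability.

A map $\psi$ of the inputs is *regular* if $\|\psi(u)-\psi(u')\|^2\le K(\rho+\rho^2)$, where $\rho=\rho(u,u')$. The state path is a $K$-Lipschitz function of the input, so every score is regular. Assumption 2 also gives

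$$\operatorname{av}\|G_i(u,u')-G_i(\tilde u,\tilde u')\|\le K\big(\rho(u,\tilde u)+\rho(u',\tilde u')\big).\tag{6}$$

A pair of profiles $(\Gamma,\Sigma)$ is *admissible* if $\frac14\sigma^2I\preceq\Sigma\preceq\Gamma\preceq3NB^2I$. For such pairs and regular $\psi$, we have $\mathcal R_\psi\le K$.

Let $c=(c_i)$ be vectors in the unit ball of $\mathbb R^N$, constant on groups. With $\mathcal I$ ranging over the groups, define the regular map

$$\psi_c(u)=\Big(\sqrt{|\mathcal I|/d}\;\sum_nc_{\mathcal I,n}\,a_{n,\mathcal I}(u)\Big)_{\mathcal I}.$$

Then $\|\psi_c\|\le\sqrt NB$, and (5) gives

$$\mathcal R_{\psi_c}(C,\Sigma)=\operatorname{av}\,c_i^\top\big((\mathcal T\Sigma)_i-D\big)c_i.\tag{7}$$

We measure how far a profile $\Sigma'$ falls below $\Sigma$ by the *deficit*

$$\operatorname{def}(\Sigma',\Sigma)=\sup_c\operatorname{av}\,c_i^\top(\Sigma_i-\Sigma'_i)c_i=\operatorname{av}\,\lambda_{\max}(\Sigma_i-\Sigma_i')_+ .$$

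**Lemma A.1 (concentration).** *Let $Z_1,\dots,Z_d$ be independent and let $F$ be a real function of them. Suppose one of the following holds.*

*(i) For a fixed $K'$ and all $h$, changing at most $hd$ arguments changes $F$ by at most $K'h^{1/4}$.*

*(ii) The $Z_i$ are uniformly sub-Gaussian vectors of fixed dimension, and $F$ is regular.*

*Then $\operatorname{Var}F=o(1)$, and $|F-\mathbb EF|\le\varepsilon$ with overwhelming probability. If $Z=(Z^1,Z^2)$ is a pair of inputs as in (ii), then also $\operatorname{av}\|G_i(Z^1,Z^2)-\mathbb EG_i(Z^1,Z^2)\|\le\varepsilon$ with overwhelming probability.*

*Proof.* In a product space, the Hamming distance to a set of probability at least $1/2$ exceeds $hd$ with probability at most $2e^{-h^2d/2}$ (McDiarmid, 1989). In case (i) this gives

$$\mathbb P\big(|F-\operatorname{med}F|>K'h^{1/4}\big)\le4e^{-h^2d/2},$$

which proves both claims.

In case (ii), let $T$ clip each entry to $[-\tau,\tau]$. For a small fixed $s>0$, we have $\mathbb E\exp(s|Z_i-TZ_i|^2)\to1$ uniformly as $\tau\to\infty$. By Chernoff's bound, a fixed large $\tau$ makes $\rho(Z,TZ)$ as small as we wish, both in $L^2$ and with overwhelming probability. Changing $hd$ sites changes $TZ$ by $O(\tau\sqrt h)$ in $\rho$. So $F\circ T$ satisfies (i), and the claims pass to $F$.

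For the last statement, fix a matrix entry. The average absolute deviation is the maximum of signed averages over at most $2^{d/r}$ sign patterns, with one sign per group. Each signed average is regular by (6), and a union bound finishes the proof. ∎

**Lemma A.2 (beating the Bayes risk is exponentially unlikely).** *Consider an admissible decoupled model and a regular $\psi$. Let $b$ be conditionally independent of $U$ given $(\mu,Y)$. Then, uniformly in $b$, with overwhelming probability*

$$\|b-\psi(U)\|^2\ge\mathcal R_\psi(\Gamma,\Sigma)-\varepsilon .$$

*Proof.* By the clipping argument above, we may replace $\psi$ by $\psi\circ T$. Changing $hd$ sites then moves $\psi$ by at most $K'h^{1/4}$.

Condition on $(\mu,Y,b)$. The $U_i$ remain independent. By Lemma A.1(i), $\|b-\psi(U)\|$ is close to its conditional root mean square with overwhelming probability. That root mean square is at least

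$$V(\mu,Y)=\big(\mathbb E\big[\,\|\psi(U)-\mathbb E[\psi(U)\mid\mu,Y]\|^2\;\big|\;\mu,Y\big]\big)^{1/2}.$$

If we change $hd$ of the independent pairs $(\mu_i,Y_i)$, the two posteriors can be coupled to agree at all other sites. So $V$ changes by at most $K'h^{1/4}$. By Lemma A.1(i) again, $V$ is close to $(\mathbb EV^2)^{1/2}=\mathcal R_\psi^{1/2}$ with overwhelming probability. ∎

The next lemma concerns one site, with values in $\mathbb R^k$ for $k\le N$. Write $\pi^y_{m,S}\propto g(y\mid\cdot)\,\mathcal N(m,S)$. By Assumption 4, the normalizer is finite. It is positive for all $(m,S)$ once it is positive for one, which holds almost surely.

**Lemma A.3 (stability for an arbitrary likelihood).** *Let $(U^*,\mu,Y^*)$ follow an admissible decoupled model $(\Gamma,\Sigma)$ at one site. Let $U^{*1},U^{*2}$ be independent posterior draws. Let $\delta\le K$, and suppose the random triple $(U,m,S)$ satisfies the following conditions.*

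1. *$(U,m)$ is centered Gaussian, with covariance within $\delta$ of that of $(U^*,\mu)$.*
2. *$S$ has spectrum in $[\sigma^2/4,3NB^2]$, and $\mathbb E\|S-\Sigma\|\le\delta$.*
3. *The density of $U$ given $(m,S)$ is at most $K$.*

*Draw $Y\sim g(\cdot\mid U)$, and draw $U^1,U^2$ independently from $\pi^Y_{m,S}$. Then $(U,U^1,U^2)$ is sub-Gaussian. It can be coupled to $(U^*,U^{*1},U^{*2})$ with mean squared distance at most $\omega(\delta)$. The bounds do not depend on $g$.*

*Proof.* Given $(m,S)$, the Markov step $U\to Y\to U^1$ preserves $\mathcal N(m,S)$. On $\{|u-m|\le s\}$, the density of $U$ is at most $Ke^{Ks^2}$ times that of $\mathcal N(m,S)$. The Gaussian tail bound therefore gives, for a large enough constant $K_1$,

$$\mathbb P(|U^1-m|>K_1s)\le\mathbb P(|U-m|>s)+Ke^{-s^2}.$$

This proves the sub-Gaussian bound. It remains to construct the coupling for small $\delta$.

Since $\Gamma\succeq\frac14\sigma^2I$, the laws of $U$ and $U^*$ are within $K\delta$ in total variation. Couple them so that $(U,Y)=(U^*,Y^*)$ with probability at least $1-K\delta$. Represent $m$ and $\mu$ by their regressions on $U$ and $U^*$, using the same standard Gaussian vector for both residuals. Then $\mathbb E|m-\mu|^2\le\omega(\delta)$. Draw $S$ from its law given $(U,m)$.

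Outside an event of probability $\omega(\delta)$, we now have $Y=Y^*$ and $|m-\mu|+\|S-\Sigma\|\le\eta$, for a deterministic $\eta\le\omega(\delta)$. The density ratio $\lambda=\mathrm d\mathcal N(m,S)/\mathrm d\mathcal N(\mu,\Sigma)$ then satisfies

$$|\lambda(u)-1|\le\Lambda(u):=e^{K\eta(1+|u-\mu|^2)}-1 .$$

Because $\pi^Y_{m,S}\propto\lambda\,\pi^{Y^*}_{\mu,\Sigma}$, the two posteriors are within $\int\Lambda\,\mathrm d\pi^{Y^*}_{\mu,\Sigma}$ in total variation. This integral has expectation $\mathbb E\Lambda(U^*)\le K\eta$, whatever the likelihood is.

The two triples can thus be made equal outside an event of probability $\omega(\delta)$. The tail bound and the Cauchy–Schwarz inequality complete the proof. ∎

**Lemma A.4 (comparison).** *The risk $\mathcal R_\psi(\Gamma,\Sigma)$ is nondecreasing in $\Sigma$. If $\psi$ is regular, $(\Gamma,\Sigma)$ and $(\Gamma',\Sigma')$ are admissible, and $\Sigma\succeq\frac12\sigma^2I$, then*

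$$\mathcal R_\psi(\Gamma',\Sigma')\ge\mathcal R_\psi(\Gamma,\Sigma)-\omega\big(\operatorname{av}\|\Gamma'_i-\Gamma_i\|+\operatorname{def}(\Sigma',\Sigma)\big).$$

*Proof.* If $\Sigma^-\preceq\Sigma$, write $\mu^-=\mu+\mathcal N(0,\Sigma-\Sigma^-)$ and $U=\mu^-+\mathcal N(0,\Sigma^-)$, with independent increments. Conditioning on $(\mu^-,Y)$ gives the same posterior as conditioning on $(\mu^-,\mu,Y)$, so the risk is no larger. This proves monotonicity of $\mathcal R_\psi$, and hence of $\mathcal T$ by (7).

Let $\lambda_i=\lambda_{\max}(\Sigma_i-\Sigma_i')_+$. Put $\Sigma_i''=\Sigma_i-\lambda_iI$ if $\lambda_i\le\sigma^2/4$, and $\Sigma_i''=\frac14\sigma^2I$ otherwise. Then $\frac14\sigma^2I\preceq\Sigma''\preceq\Sigma'$ and $\|\Sigma_i''-\Sigma_i\|\le K\lambda_i$. By monotonicity, $\mathcal R_\psi(\Gamma',\Sigma')\ge\mathcal R_\psi(\Gamma',\Sigma'')$.

Apply Lemma A.3 at each site to the models $(\Gamma',\Sigma'')$ and $(\Gamma,\Sigma)$. By concavity of $\omega$, their pairs $(U,U')$ can be coupled with

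$$\mathbb E\rho^2\le\omega\big(\operatorname{av}\|\Gamma_i'-\Gamma_i\|+\operatorname{av}\lambda_i\big).$$

The claim follows because $(2\mathcal R_\psi)^{1/2}$ is the $L^2$ norm of $\psi(U)-\psi(U')$ and $\psi$ is regular. ∎

## B Replacing an adaptive experiment by independent sites

Consider an experiment that produces variables of three kinds, in a fixed order:

- $M$ *noisy vectors* $z_{l,i}=W_i(b_{l,i})+s_l\xi_{l,i}$, with $\|b_{l,i}\|\le B$, constants $s_l\in[\sigma,B]$ and fresh standard Gaussian noise;
- $Q$ *exact vectors* $w_{j,i}=W_i(h_{j,i})$, with $h_{1,i},\dots,h_{Q,i}$ orthonormal;
- *local variables*, drawn independently at each site from fixed kernels that depend only on earlier variables at that site.

The features $b$ and $h$ are constant on groups. They may be any measurable functions of all earlier variables at all sites.

The outcome of the experiment determines a parameter $\theta=(A_i,S_i)_i$ through

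$$A_i=\big(\langle b_{l,i},h_{j,i}\rangle\big)_{l,j},\qquad S_i=\operatorname{diag}(s_l^2)+\big(\langle b_{l,i},b_{l',i}\rangle\big)_{l,l'}-A_iA_i^\top .$$

In each group, this parameter lies in the compact convex set

$$\Theta=\{(A,S):\ \|A\|_F\le\sqrt MB,\ \ S\succeq\sigma^2I,\ \ S_{ll}\le2B^2\text{ for all }l\}.$$

For a deterministic parameter $\vartheta=(A_i,S_i)_i$, let $\mathbb P_\vartheta$ be the law with independent sites under which

$$w_i\sim\mathcal N(0,I_Q),\qquad z_i\mid w_i\sim\mathcal N(A_iw_i,S_i),$$

and the local variables follow the same kernels as before.

**Proposition B.1 (domination).** *Let $M$ be fixed and $Q=o(r)$. There are a rounding $\bar\theta$ of $\theta$, with $\max_i\|\bar\theta_i-\theta_i\|_F=o(1)$, and an event $\mathcal G$ with $\mathbb P(\mathcal G)\to1$, such that every family of events $E_\vartheta$ satisfies*

$$\mathbb P(\mathcal G\cap E_{\bar\theta})\le e^{o(d)}\sup_\vartheta\mathbb P_\vartheta(E_\vartheta).$$

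*The bounds are uniform over experiments. If the exact vectors come last, the same $\mathcal G$ and the same bounds serve for the experiment stopped after any $j\le Q$ of them.*

Here $E_{\bar\theta}$ is the set of outcomes $\zeta$ with $\zeta\in E_{\bar\theta(\zeta)}$. So a property that has overwhelming probability under every $\mathbb P_\vartheta$ holds at $\vartheta=\bar\theta$ with true probability tending to one.

*Proof.* Constants in this proof may depend on $M$. Regard $\xi_{l,i}$ as the value of $W_i$ on a new unit vector, orthogonal to all features. Every output is then the value of $W_i$ on an augmented feature.

Fix a group $\mathcal I$. Its $M+Q$ augmented features are linearly independent, since $S_{\mathcal I}\succeq\sigma^2I$. Apply Gram–Schmidt to them in the order of generation. Each resulting direction is determined by the past and is orthogonal to the earlier ones. The values of the $W_i$ on it are therefore independent standard Gaussians, independent of the past. Collect these values in an $(M+Q)\times|\mathcal I|$ matrix $Z_{\mathcal I}$.

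The outputs of the group are $\Lambda_{\mathcal I}Z_{\mathcal I}$, where $\Lambda_{\mathcal I}$ is the Cholesky factor of the Gram matrix of the augmented features. Each row of $\Lambda_{\mathcal I}$ is known before the corresponding output is drawn. At each site, the product of the successive conditional densities is thus the density of $\mathcal N(0,\Lambda_{\mathcal I}\Lambda_{\mathcal I}^\top)$, evaluated at the outputs. This Gaussian density factors as

$$\mathcal N(w_i;0,I_Q)\,\mathcal N(z_i;A_iw_i,S_i).$$

Take as reference measure Lebesgue measure combined with the local kernels, and let $p_\vartheta$ be the density of $\mathbb P_\vartheta$. We have shown that the true law has density

$$p(\zeta)=p_{\theta(\zeta)}(\zeta).\tag{8}$$

Write $z_{\mathcal I}$ and $w_{\mathcal I}$ for the matrices of outputs in the group, and put $E=z_{\mathcal I}-Aw_{\mathcal I}$. The gradients of $\log p_\vartheta$ in the parameters of this group are

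$$\nabla_A=S^{-1}Ew_{\mathcal I}^\top,\qquad\nabla_S=\tfrac12\big(S^{-1}EE^\top S^{-1}-|\mathcal I|S^{-1}\big).$$

On $\Theta$, their Frobenius norms are at most $K\Xi_{\mathcal I}$, where

$$\Xi_{\mathcal I}=|\mathcal I|+\|z_{\mathcal I}\|_F^2+\|w_{\mathcal I}\|_{\rm op}^2 .$$

We have $\|w_{\mathcal I}\|_{\rm op}\le\|Z_{\mathcal I}\|_{\rm op}$ and $\|z_{\mathcal I}\|_F\le\sqrt{2M}B\|Z_{\mathcal I}\|_{\rm op}$. Also $\mathbb E\|Z_{\mathcal I}\|_{\rm op}^2\le K(|\mathcal I|+M+Q)$. Hence $\mathbb E\sum_{\mathcal I}\Xi_{\mathcal I}\le Kd$.

Set $\eta=(M+Q)/r\to0$ and

$$\mathcal G=\Big\{\sum_{\mathcal I}\Xi_{\mathcal I}\le d/\sqrt\eta\Big\}.$$

Markov's inequality gives $\mathbb P(\mathcal G^c)\le K\sqrt\eta$.

In each group, round $\theta$ to an $\eta$-net of $\Theta$. The set $\Theta$ has bounded diameter and dimension at most $M(M+Q)$. There are at most $d/r$ groups, so $\bar\theta$ takes at most

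$$(K/\eta)^{M(M+Q)d/r}=\exp\big(Md\,\eta\log(K/\eta)\big)=e^{o(d)}$$

values. On $\mathcal G$, the gradient bound and (8) give $p\le e^{K\sqrt\eta\,d}p_{\bar\theta}$. Integrating over $\mathcal G\cap E_\vartheta\cap\{\bar\theta=\vartheta\}$ and summing over $\vartheta$ proves the inequality.

Removing exact vectors can only decrease $\Xi_{\mathcal I}$ and the dimension of $\Theta$. Keeping the same $\eta$ gives the last claim. ∎

## C The lower bounds

Let $\widehat C_i=D+G_i(u,u)$, evaluated at the true input.

**Lemma C.1 (the total covariance).** $\operatorname{av}\|\widehat C_i-C_i\|=o_P(1)$.

*Proof.* Apply Proposition B.1 to the noisy vectors $u_1,\dots,u_N$ alone, so that $S=\widehat C$. Let $\bar C$ be its rounding. By Lemma A.1,

$$\operatorname{av}\|\bar C_i-D-\mathbb E_{\bar C}\,G_i(U,U)\|=o_P(1),$$

where the expectation is over independent $U_i\sim\mathcal N(0,\bar C_i)$.

The leading $n\times n$ block of this expectation depends only on the leading $(n-1)\times(n-1)$ blocks of $\bar C$. It is uniformly continuous in their averaged norm, by (6) and a coupling through matrix square roots. Comparing with (4) and inducting on $n$ proves the lemma. ∎

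Now fix an algorithm. All bounds below are uniform over algorithms, so we may condition on its internal randomness. We may also assume that it makes exactly $Q$ runs.

In each group, orthonormalize the features of its successive runs to obtain $h_1,\dots,h_Q$. If a feature lies in the span of the earlier ones, use any new orthogonal direction, enlarging the Hilbert space if needed. Each reply is then a known linear combination of the exact vectors $w_j$.

This is an experiment as in Appendix B. Its noisy vectors are the true inputs, and its local variables are the observations. Let $\widehat\Sigma^j$ be the profile $S$ for the experiment stopped after $j$ runs. Then $\widehat\Sigma^0=\widehat C$, and

$$\operatorname{av}\,c_i^\top(\widehat\Sigma_i^j-D)c_i=\operatorname{dist}\big(\psi_c(u),\mathcal V_j\big)^2,\qquad \mathcal V_j=\bigoplus_{\mathcal I}\operatorname{span}(h_{1,\mathcal I},\dots,h_{j,\mathcal I}).\tag{9}$$

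Call a pair of indices $j\le j'$ *allowed* if $h_1,\dots,h_{j'}$ are functions of $y$ and $w_1,\dots,w_j$. The pairs $(j,j)$ and $(j,j+1)$ are always allowed.

**Proposition C.2 (what further runs can reveal).** *Fix $\varepsilon>0$. With probability tending to one, the following hold for all allowed pairs and all profiles $\frac12\sigma^2I\preceq\Sigma\preceq C$:*

$$\operatorname{def}(\widehat\Sigma^{j'},\mathcal T\Sigma)\le\omega\big(\varepsilon+\operatorname{def}(\widehat\Sigma^j,\Sigma)\big),\tag{10}$$

$$\mathrm{loss}\ge\mathcal R_\psi(C,\Sigma)-\omega\big(\varepsilon+\operatorname{def}(\widehat\Sigma^Q,\Sigma)\big).\tag{11}$$

*Proof.* Stop the experiment after $j$ runs. Under $\mathbb P_\vartheta$, the variables $\mu_i=A_iw_i$, $u_i$ and $y_i$ follow the admissible decoupled model $(S+AA^\top,S)$. Any function of $(w,y)$ is conditionally independent of $u$ given $(\mu,y)$.

The space $\mathcal V_{j'}$ is such a function, and its dimension is at most $Qd/r=o(d)$. Its ball of radius $\sqrt NB$ contains the projection of every $\psi_c(u)$. This ball has an $\varepsilon$-net of size $e^{o(d)}$, which we fix in the coordinates given by the directions $h$. The vectors $c$ also have an $\varepsilon$-net, in the maximum norm over groups, of size $(K/\varepsilon)^{Nd/r}=e^{o(d)}$.

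Apply Lemma A.2 to every pair of net points. With overwhelming probability under $\mathbb P_\vartheta$,

$$\operatorname{dist}\big(\psi_c(u),\mathcal V_{j'}\big)^2\ge\mathcal R_{\psi_c}(S+AA^\top,S)-K\varepsilon\qquad\text{for all }c.$$

By Proposition B.1, this holds at $\vartheta=\bar\theta$ with true probability tending to one. It holds simultaneously for the at most $(Q+1)^2$ allowed pairs, because they share the event $\mathcal G$.

At $\bar\theta$, the pair $(S+AA^\top,S)$ is within $o(1)$ of $(\widehat C,\widehat\Sigma^j)$. Lemmas C.1 and A.4 now give

$$\operatorname{dist}\big(\psi_c(u),\mathcal V_{j'}\big)^2\ge\mathcal R_{\psi_c}(C,\Sigma)-\omega\big(\varepsilon+\operatorname{def}(\widehat\Sigma^j,\Sigma)\big).$$

Substitute (7) and (9) and take the supremum over $c$ to obtain (10). For (11), repeat the argument with $j=Q$, the score $\psi$, and the single predictor $\widehat\psi$. ∎

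**Proof of Theorem 2(a).** By (9), $\operatorname{def}(\widehat\Sigma^Q,D)=0$. Apply (10) with $j=j'=Q$, successively to $\Sigma=D,\mathcal TD,\dots,\mathcal T^{t-1}D$. Since $t$ is fixed and $\varepsilon$ is arbitrary, $\operatorname{def}(\widehat\Sigma^Q,\mathcal T^tD)=o_P(1)$. Now apply (11). ∎

**Proof of Theorem 2(b).** Pad each batch to exactly $Q$ runs. The total $tQ$ is still $o(r)$, and the pairs $(kQ,(k+1)Q)$ are allowed. Lemma C.1 gives $\operatorname{def}(\widehat\Sigma^0,C)=o_P(1)$. By (10) and induction, $\operatorname{def}(\widehat\Sigma^{kQ},\mathcal T^kC)=o_P(1)$ for $k\le t$. Apply (11) to the padded algorithm. ∎

**Proof of Theorem 2(c).** Since $d/r$ is bounded, we can fix $\varepsilon$ with $\omega(\varepsilon)\le\delta r/d$ along the whole sequence. Each group has weight at least $r/d$. So a deficit of at most $\omega(\varepsilon)$ implies a deficit of at most $\delta$ in every group.

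With probability tending to one, Lemma C.1 gives

$$\widehat\Sigma^0\succeq C-\delta I\succeq\mathcal T\Sigma-\delta I\succeq\Sigma .$$

If $\widehat\Sigma^j\succeq\Sigma$, then (10) with $j'=j+1$ gives $\widehat\Sigma^{j+1}\succeq\mathcal T\Sigma-\delta I\succeq\Sigma$. Hence $\widehat\Sigma^Q\succeq\Sigma$, with no accumulation of error over the runs. Apply (11) with $\varepsilon$ arbitrarily small. ∎

**Proof of Theorem 1(a).** When $f=0$ we have $x=u$, and the diagonal of $C_i$ is $(q_{n,i})_n$.

Suppose every $\Sigma_i$ is diagonal. Given $(\mu,Y)$, the states at different times are then independent. The posterior at time $n$ depends only on $\mu_n$, $Y_n$ and the variances $(\Sigma_i)_{nn}$. So $\mathcal T\Sigma$ is diagonal. Its first entry is $\sigma_1^2$, and its entry $n+1$ is obtained from the entries $n$ by (3).

It follows that $(\mathcal T^ND)_i=\operatorname{diag}(v_{1,i},\dots,v_{N,i})$ and $\mathcal R_\psi(C,\mathcal T^ND)=R_n$. Theorem 2(a) completes the proof. ∎

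## D The ensemble algorithms attain the bounds

We prove Theorems 1(b) and 2(d) together. Fix $J$. Either algorithm, together with the true system, is an experiment as in Appendix B with no exact vectors. The noisy vectors are the true inputs and the member forecasts. The local variables are the observations and the posterior draws.

**Stages.** A stage is a cycle of Algorithm 1 or a pass of Algorithm 2. Each site holds a true value $V_i^0=U_i^0$ and forecasts $V_i^1,\dots,V_i^J$. It fits a Gaussian and draws $U_i^1,\dots,U_i^J$. We attach a reference pair $(\Gamma,\Sigma)$ to each stage.

- In pass $k$ of Algorithm 2, $U^0=u$ and $(\Gamma,\Sigma)=(C,\mathcal T^kC)$.
- In cycle $n$ of Algorithm 1, the site values are scalars, $U^0=x_n$, and $(\Gamma,\Sigma)=(q_n,v_n)$. Here $G_i(x,x')$ stands for $\langle\phi_{n+1,i}(x),\phi_{n+1,i}(x')\rangle$ and $D$ for $\sigma_{n+1}^2$.

In both cases, (3)–(5) show that the next reference pair satisfies

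$$\Gamma_i^+=D+\mathbb E\,G_i(U,U),\qquad\Gamma_i^+-\Sigma_i^+=\mathbb E\,G_i(U,U'),\tag{12}$$

where $(U,U')$ follows the current decoupled model.

For a parameter $\vartheta$, let

$$E_i^{jl}=\operatorname{Cov}_\vartheta(V_i^j,V_i^l)-\big(\Gamma_i-\Sigma_i+\mathbf 1_{j=l}\Sigma_i\big),\qquad e(\vartheta)=\max_{0\le j,l\le J}\operatorname{av}\|E_i^{jl}\|.$$

Thus $e$ measures how far the truth and the forecasts are from being independent draws around a common Gaussian mean.

**One stage under $\mathbb P_\vartheta$.** Put

$$\delta_i=\frac1J+\|E_i^{00}\|+\frac1J\sum_{j\ge1}\big(\|E_i^{0j}\|+\|E_i^{jj}\|\big)+\frac1{J^2}\sum_{j,l\ge1}\|E_i^{jl}\|.$$

Then $\operatorname{av}\delta_i\le4e+1/J$. Also $\delta_i\le K$, because all variances under $\mathbb P_\vartheta$ are at most $2B^2$. We check the three conditions of Lemma A.3, with constants independent of $J$.

1. The pair $(U_i^0,m_i)$ is centered Gaussian. Its covariance is within $K\delta_i$ of that of $(U_i,\mu_i)$ in the reference model.
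2. The sample covariance has mean within $K\delta_i$ of $\Sigma_i$. By the Gaussian fourth-moment formula, each of its entries has variance at most
$$\frac K{J^2}\sum_{j,l\ge1}\|\operatorname{Cov}(V_i^j-m_i,V_i^l-m_i)\|^2\le K\delta_i .$$
Clipping eigenvalues is the Frobenius projection onto a convex set containing $\Sigma_i$. The fitted covariance is therefore within $K\sqrt{\delta_i}$ of $\Sigma_i$ in expectation.
3. Given the forecasts, $U_i^0$ is Gaussian with covariance at least $\sigma^2I$.

The reference triple in Lemma A.3 is exchangeable. Hence for all $0\le j\ne l\le J$, the pair $(U^j,U^l)$ can be coupled to $(U,U')$ with $\mathbb E\rho^2\le\omega(e+1/J)$. Its sites are independent and uniformly sub-Gaussian. By (6) and Lemma A.1, with overwhelming probability each of

$$
\begin{gathered}
\operatorname{av}\|G_i(U^j,U^l)-\mathbb EG_i(U,U')\|,\qquad
\operatorname{av}\|G_i(U^j,U^j)-\mathbb EG_i(U,U)\|,\\
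\big|\,\|\psi(U^j)-\psi(U^l)\|^2-2\mathcal R_\psi(\Gamma,\Sigma)\big|
\end{gathered}
\tag{13}
$$

is at most $\omega(e+1/J)+\varepsilon'$, for any fixed $\varepsilon'>0$.

**Induction under the true law.** By Proposition B.1, the quantities in (13) are at most $\omega(e(\bar\theta)+1/J)+o_P(1)$. By definition of $\theta$, its covariance blocks at the next stage are exactly $G_i(U^j,U^l)+\mathbf 1_{j=l}D$. Comparing with (12), the error at the next stage satisfies

$$e^+(\bar\theta)\le\omega\big(e(\bar\theta)+1/J\big)+o_P(1).\tag{14}$$

In the first cycle of Algorithm 1, the truth and all members start at $x_0$, so $e(\bar\theta)=o(1)$.

For the initial draws of Algorithm 2, apply Lemma A.3 with $m=0$, $S=C_i$ and reference pair $(C,C)$. Its error parameter at $\bar\theta$ has average $o_P(1)$ by Lemma C.1. The same argument shows that the quantities in (13) are $o_P(1)$ for these draws. So $e(\bar\theta)=o_P(1)$ in the first pass.

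The number of stages is fixed, and $\omega$ does not depend on $J$. Iterating (14) gives numbers $\epsilon_J\to0$, depending only on the fixed constants and the number of stages, such that

$$\max_{0\le j\ne l\le J}\big|\,\|\psi(U^j)-\psi(U^l)\|^2-2\mathcal R_\psi(\Gamma,\Sigma)\big|\le\epsilon_J+o_P(1).$$

Substitution in (2) shows that the loss is within $2\epsilon_J+o_P(1)$ of $(1+1/J)\mathcal R_\psi$. The spread is within $\epsilon_J+o_P(1)$ of $(1-1/J)\mathcal R_\psi$. The reference risk is $R_n$ for Algorithm 1 and $\mathcal R_\psi(C,\mathcal T^tC)$ for Algorithm 2. Since $\mathcal R_\psi\le K$, choosing $J_0$ large proves Theorems 1(b) and 2(d). ∎
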